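# Reaching the Wisdom of Crowds on a Finite Horizon Through Local Self-Confidence Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents hold uncorrelated measurements of a scalar and average them on a network by the French–DeGroot rule. Each chooses her self-confidence to minimize her own error. With unlimited time, the strict Nash equilibria of this game are known to be optimal, but they may need exponentially many rounds, and the known dynamics leading to them use global information. We study the game with a discounted horizon of $T$ rounds, in which the agents no longer share a common cost. For every network, horizon and vector of variances, we determine the largest variance at any equilibrium up to an absolute constant, by a formula involving two random walks. This variance is at most a constant times the power $2/3$ of the variance a central planner can guarantee, and the exponent is sharp. We then show that a myopic rule, using only an agent's own opinions and a noisy review of past issues, attains the same bounds on average. The number of issues it needs does not depend on the size of the network. As the horizon and the number of issues grow, its error approaches that of the best linear unbiased estimator.

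**Keywords:** Games on graphs, opinion dynamics, distributed estimation, price of anarchy.

## 1. Introduction

A group that pools independent measurements can be far more accurate than its members. When pooling is done by repeated averaging on a network (French, 1956; DeGroot, 1974), this advantage is lost if a few agents are too central (Golub and Jackson, 2010).

Como, Fagnani and Proskurnikov (2022) showed that selfish agents can repair the loss. If every agent tunes her self-confidence $z_i$ to minimize the variance of her limit opinion, then every strict Nash equilibrium yields the best linear unbiased estimate. They later proved that asynchronous best responses converge to these equilibria (Como et al., 2025).

Two obstacles separate these results from an account of how a large crowd becomes wise. The first is time. At these equilibria $1-z_i$ is proportional to the product of agent $i$'s centrality and variance. Centralities can be exponentially small in the number of agents, and then some agents barely move for exponentially many rounds. The second is information. The best response formula involves all centralities and variances, and the 2022 paper leaves the design of a distributed algorithm open.

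We address both obstacles. We let each agent's estimate be a discounted average of her opinions, with mean horizon $T$. These estimates do not agree, so the common cost behind the earlier analysis is no longer available. We obtain three results, each valid on every strongly connected network.

1. The largest variance at any equilibrium equals, up to absolute constants, an explicit random walk quantity $\Lambda_T$ (Theorem 1).
2. If a planner can keep all variances below $V$, then every equilibrium keeps them below a constant times $V^{2/3}$. The exponent is optimal (Theorem 2).
3. A local adaptation rule achieves these guarantees on average, after a number of issues that is independent of the network size (Theorem 3). The rule raises an agent's self-confidence when she learns that she should have stayed closer to her initial opinion, and lowers it otherwise.

In particular, for any prescribed accuracy, one horizon and one number of issues suffice on *all* sufficiently large strongly connected graphs with equal neighbor weights. No condition on degrees or centralities is needed (Corollary 1).

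Our estimates coincide with the limit opinions of a Friedkin–Johnsen (1990) model in which each agent's weight on her own measurement is at least $1/(T+1)$. Banerjee and Compte (2023) study the strategic choice of these weights under transmission errors. For a fixed network and small error variance $\varpi$, they find equilibrium weights of order $\varpi^{1/3}$, lower than is socially desirable. Our Lemma 1 is essentially their best response condition, and our star example rests on a similar balance. Bullo, Fagnani and Franci (2020) characterize finite-time wisdom of the population average for given weights. Tian et al. (2026) design Friedkin–Johnsen weights cooperatively, also by a distributed algorithm, to cancel known biases.

We borrow three further ideas. Kearns, Roth and Ryu (2025) use orthogonality conditions on acyclic networks to equate a decrease in error with a squared disagreement, and our energy estimates are of this type. The adaptation rule is a multiplicative update in the spirit of Kivinen and Warmuth (1997). Proving equilibrium bounds in a form that survives averaging over a learning process follows Roughgarden (2015).

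Section 2 sets up the game and Section 3 states the results. Section 4 proves the main inequality and the results on equilibria. Section 5 analyzes the adaptation rule.

## 2. Problem setup

### 2.1 Notation

The agents form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. The influence matrix $P$ is row-stochastic and irreducible, and $\pi$ is its invariant distribution. Self-loops and periodicity are allowed. We write $[z]$ for the diagonal matrix with diagonal $z$, $M_i$ for row $i$ of a matrix $M$, and $\delta^k$ for the $k$-th unit row vector. Inequalities between vectors are entrywise.

Agent $i$ starts from $x_i(0)=\theta+\xi_i$. The errors $\xi_i$ are uncorrelated, with mean zero and variances $\sigma_i^2>0$. We choose the unit so that $\sigma_i^2\le1$ for all $i$. For row vectors $a,b$ and a set $A\subseteq\mathcal V$, put
$$\langle a,b\rangle=\sum_l\sigma_l^2a_lb_l,\qquad \|a\|^2=\langle a,a\rangle,\qquad \mathcal I(A)=\sum_{l\in A}\sigma_l^{-2}.$$
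Let $V_{\min}=1/\mathcal I(\mathcal V)$ and $\mu_l^*=V_{\min}/\sigma_l^2$. Every probability vector $\mu$ satisfies
$$\|\mu\|^2=V_{\min}+\|\mu-\mu^*\|^2. \tag{1}$$

### 2.2 Opinion dynamics with a discounted horizon

Given a self-confidence profile $z\in[0,1]^n$, opinions evolve as
$$x(t+1)=Wx(t),\qquad W=[z]+(I-[z])P. \tag{2}$$
For a horizon $T>0$, the agents' estimates are
$$\hat x=\frac1{T+1}\sum_{t\ge0}\Big(\frac T{T+1}\Big)^tx(t)=Hx(0),\qquad H=\big(I+T(I-W)\big)^{-1}. \tag{3}$$
Agent $i$ computes $\hat x_i$ from her own opinions alone. The matrix $H$ is row-stochastic and continuous in $z$. For $z_k<1$ we put $y_k=1/(1-z_k)\ge1$, and (3) gives
$$y_k(H_k-\delta^k)=T\sum_mP_{km}(H_m-H_k). \tag{4}$$

### 2.3 The estimation game

Agent $i$ chooses $z_i\in[0,1]$ to minimize
$$v_i(z)=\mathbb E(\hat x_i-\theta)^2=\|H_i\|^2 .$$
For fixed $z$ and aperiodic $P$, this tends to the cost of Como et al. (2022) as $T\to\infty$. Let $\mathcal N_T$ be the set of pure Nash equilibria, and put
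$$V(z)=\max_iv_i(z),\qquad V_T^*=\min_zV(z).$$
Thus $V^*_T$ is the best guarantee available to a planner who sets all self-confidence values.

**Remark 1.** The quantity $V(z)$ also controls the running opinions when $P_{ii}\ge1/2$ for all $i$. In that case $W=(I+W_0)/2$ with $W_0$ stochastic. By the binomial expansion, the absolute row sums of $W^t(I-W)$ are at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}$. Since $W^t=W^t(I+T(I-W))H$, we get $\operatorname{Var}x_i(t)\le4V(z)$ for all $t\ge T^2$.

### 2.4 The collision index

Let $(X_t)_{t\ge0}$ be a continuous-time random walk that takes steps at rate $T$ according to $P$. Let $\mathcal R_t$ be the set of agents visited up to time $t$, and let $\omega$ be an independent exponential time of mean one. The walk takes $T$ steps on average before $\omega$. For $\lambda>0$ define
$$\psi^\lambda_{il}=\mathbb P_i\big(X_\omega=l,\ \mathcal I(\mathcal R_\omega)\le1/\lambda\big). \tag{5}$$

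**Definition 1.** The *collision index* is
$$\Lambda_T=\inf\{\lambda>0:\ \|\psi_i^\lambda\|^2\le\lambda\ \text{ for all } i\}. \tag{6}$$

With unit variances, $\|\psi_i^\lambda\|^2$ is the probability that two independent walks from $i$ stop at the same agent, neither having met more than $1/\lambda$ agents. Since $\psi^\lambda$ is nonincreasing in $\lambda$, the inequality in (6) holds for every $\lambda>\Lambda_T$.

## 3. Main results

The first result determines the accuracy of all equilibria.

**Theorem 1.** *The set $\mathcal N_T$ is nonempty, and every $z\in\mathcal N_T$ satisfies*
$$\tfrac13\Lambda_T\le V(z)\le800\,\Lambda_T .$$

The second compares equilibria with the planner.

**Theorem 2.** *We have $\Lambda_T\le6(V_T^*)^{2/3}$. Hence every $z\in\mathcal N_T$ satisfies*
$$V(z)\le4800\,(V_T^*)^{2/3}.$$
*No bound of this form with an absolute constant holds for a larger exponent.*

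For the third result, the agents discuss issues $s=1,\dots,N$ with arbitrary states $\theta^s$. The error vector $\xi^s$ is as in Section 2.1, is independent of the past, and satisfies $|\xi_i^s|\le1$.

After issue $s$, agent $i$ receives a private review $\theta^s+\zeta_i^s$. Here $|\zeta^s_i|\le1$, and $\zeta_i^s$ has mean zero given the past and $\xi^s$. An independent second measurement that she has kept to herself will do, so the state need never be revealed. She then updates $y_i=1/(1-z_i)$ by
$$y_i^{s+1}=\max\{1,\ y_i^s(1+\eta\gamma_i^s)\},\qquad \gamma_i^s=(\theta^s+\zeta_i^s-\hat x_i^s)\,(x_i^s(0)-\hat x_i^s). \tag{7}$$
The rule involves neither $n$, nor $\pi$, nor any variance, and it requires no additional communication.

Put $c_P=6\sqrt{n/w}$, where $w$ is the smallest positive value of $\pi_kP_{km}$.

**Theorem 3.** *Let all agents follow (7) with $0<\eta\le1/8$, from any initial profile $z^1<\mathbf 1$, and put*
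$$\varepsilon=16\eta+\frac{\max_ky_k^1+\log(1+4\eta NT)}{\eta N}. \tag{8}$$
*Then the average error $\bar v_i=\frac1N\sum_{s=1}^N\mathbb E(\hat x_i^s-\theta^s)^2$ of every agent satisfies*

*(i) $\bar v_i\le\max\{800\,\Lambda_T,\ 20\,\varepsilon\}$;*

*(ii) $\bar v_i\le V_{\min}+\varepsilon+c_P/\sqrt T$.*

With $z^1=0$ and $\eta=1/(8\sqrt N)$ we have $\varepsilon=O(\log(2+NT)/\sqrt N)$, uniformly over networks. Up to this term, the rule is within a constant factor of the best equilibrium, and it obeys the bound of Theorem 2. By (ii), it also approaches the optimal estimate to any prescribed accuracy.

A network is *equal-neighbor* if every agent weighs all her out-neighbors equally.

**Corollary 1.** *There is an absolute constant $C$ such that, for $T\ge16$, every equal-neighbor network satisfies*
$$\Lambda_T\le C\Big(\frac1n+\frac{\log\log T}{\log T}\Big),$$
*and every undirected equal-neighbor network satisfies $\Lambda_T\le C(n^{-1}+T^{-1/3})$. With unit variances, both rates are optimal in their classes, even for the planner's value $V_T^*$.*

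With unlimited time there is a segment of optimal equilibria, and there may be inefficient ones with stubborn agents. A long horizon selects one point of that segment.

**Proposition 1.** *Fix the network and the variances, and let $z^T\in\mathcal N_T$. Then*
$$\lim_{T\to\infty}z_i^T=1-\frac{\pi_i\sigma_i^2}{\max_k\pi_k\sigma_k^2}\qquad\text{for every } i.$$

### 3.1 Example: the star

Take an undirected equal-neighbor star with center $c$, at least $T\ge32$ leaves, and unit variances. For a leaf $l$, put $m_l=1/(1+T(1-z_l))$, and let $m$ be the mean of these numbers. From (3),
$$H_l=m_l\delta^l+(1-m_l)H_c,\qquad H_{cc}=\frac1{1+T(1-z_c)m}.$$
Without self-confidence, $v_c\ge1/4$ whatever the size and the horizon.

A planner can choose $z_c=0$ and $m_l=T^{-1/2}$. Then $H_{cc}\le T^{-1/2}$, and symmetry gives $v_c\le2/T$. The triangle inequality gives $v_l\le(1+\sqrt2)^2/T$. Thus $V_T^*\le6/T$.

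Now take an equilibrium and put $V=V(z)$. By Lemma 1 below, either $z_l=0$ or $m_l\le H_{ll}=v_l$. Hence $m\le V+1/T$ and
$$\sqrt V\ge H_{cc}\ge\frac1{2+TV}.$$
This forces $V\ge(2T)^{-2/3}$, which proves the last assertion of Theorem 2. The loss arises because each leaf ignores how her self-confidence helps the others to dilute the center.

## 4. Proofs

### 4.1 Best responses and balanced profiles

We use the standard random walk interpretation of anchored averaging (see, e.g., Ghaderi and Srikant, 2014). Given $z$, let *marks* arrive at rate $y_k-1$ while the walk is at $k$, or immediately if $z_k=1$. A *ring* is either a mark or the time $\omega$.

Conditioning on the first event yields the linear system that defines $H$. Therefore $H_{il}$ is the probability that the walk from $i$ is at $l$ at the first ring. Of this probability, $z_lH_{il}$ comes from marks and $(1-z_l)H_{il}$ from $\omega$.

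Let $g_k=\sigma_k^2H_{kk}$, the covariance between agent $k$'s measurement and her estimate.

**Lemma 1.** *Best responses are unique, and $\mathcal N_T\ne\emptyset$. At every equilibrium, for all $k$,*
$$z_k<1,\qquad v_k\le g_k,\qquad z_k(v_k-g_k)=0. \tag{9}$$

*Proof.* Let $r>0$ be the probability that a step from $k$ is followed by a ring before the walk is back at $k$. Let $u$ be the law of the position of that ring, given that it occurs. Neither depends on $z_k$, and
$$H_k=a\delta^k+(1-a)u,\qquad a=\frac1{1+T(1-z_k)r}.$$
The cost $v_k=a^2\sigma_k^2+(1-a)^2\|u\|^2$ is strictly convex in $a$, with positive derivative at $a=1$. As $a$ is strictly increasing in $z_k$, the best response is unique and smaller than one. The identity
$$g_k-v_k=\frac{1-a}2\,\frac{\partial v_k}{\partial a}$$
gives the rest of (9). Unique minimizers of a continuous cost on a compact interval vary continuously, so Brouwer's theorem gives an equilibrium. ∎

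To treat equilibria and adaptation together, we average (9). A bar denotes expectation over a random profile.

**Definition 2.** A random profile with bounded $y$ is *$\varepsilon$-balanced* if, for all $k$,
$$\overline{v_k-g_k}\le\varepsilon,\qquad \overline{(y_k-1)(v_k-g_k)}\ge-\varepsilon. \tag{10}$$

Every equilibrium is $0$-balanced.

**Proposition 2.** *Every $\varepsilon$-balanced random profile satisfies, for all $i$,*

*(i) $\bar v_i\le\max\{800\,\Lambda_T,\ 20\,\varepsilon\}$;*

*(ii) $\bar v_i\le V_{\min}+\varepsilon+c_P/\sqrt T$.*

### 4.2 The main inequality

Fix $\lambda>\Lambda_T$ and a set $\mathcal U\subseteq\mathcal V$, and write $\psi=\psi^\lambda$. Call a set $A$ *admissible* if $A\subseteq\mathcal U$ and $\mathcal I(A)\le1/\lambda$. Subsets of admissible sets are admissible.

Start the walk at an agent $j$ with $\{j\}$ admissible. Let $S\le\infty$ be the first time at which $\mathcal R_t$ is not admissible, and put $S_*=\min\{S,\omega\}$. Let $\mathcal A$ be the set of agents visited strictly before $S_*$, and put $q_k=\mathbb P_j(k\in\mathcal A)$. None of these objects depends on the profile.

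**Lemma 2.** *For any profile $z<\mathbf 1$, put $p_k=z_kH_{kk}$ and*
$$U=\mathbb E_j[v_{X_S};\,S<\omega],\qquad \Pi=\mathbb E_j\int_0^{S_*}(y_{X_t}-1)(v_{X_t}-g_{X_t})\,dt .$$
*Then*
$$v_j-2\sqrt{\lambda v_j}+\sum_kq_k\Big(\tfrac12\sigma_k^2p_k^2-4p_k\sqrt{\lambda v_k}\Big)+2\Pi\le2U. \tag{11}$$

*Proof.* An agent with $z_k=0$ may carry more weight than she would like. We first subtract from $H$ a part of the weight that is imposed by the horizon.

The pair $(X_t,\mathcal R_t)$ is a finite Markov chain with generator
$$\mathcal Lf(k,A)=T\sum_mP_{km}\big(f(m,A\cup\{m\})-f(k,A)\big).$$
For $k\in A$, define row vectors $\varphi$ and $Y$ by
$$\varphi_l(k,A)=\mathbb P_k\big(\text{no mark before }\omega,\ X_\omega=l,\ A\cup\mathcal R_\omega\text{ admissible}\big),$$
$$Y(k,A)=H_k-\varphi(k,A).$$
Then $0\le\varphi(k,A)\le\psi_k$ and $z_lH_{kl}\le Y_l(k,A)\le H_{kl}$. If $A$ is not admissible, then $Y(k,A)=H_k$. If $A$ is admissible, conditioning on the first event gives $\mathcal L\varphi=y_k\varphi-\delta^k$. Together with (4), this yields
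$$\mathcal LY=y_kY-(y_k-1)\delta^k. \tag{12}$$
Put
$$\Gamma_l(k,A)=T\sum_mP_{km}\big(Y_l(m,A\cup\{m\})-Y_l(k,A)\big)^2,\qquad\Gamma=\sum_l\sigma_l^2\Gamma_l .$$
Evaluating functions along the chain, define
$$\mathcal E=\mathbb E_j\int_0^{S_*}\Gamma\,dt,\qquad J=\mathbb E_j\int_0^{S_*}\|Y\|^2dt,\qquad \mathcal C=\mathbb E_j\int_0^{S_*}(y_{X_t}-1)\langle\varphi,H_{X_t}\rangle\,dt .$$
Since $\omega$ is independent of the walk and has rate one, $J=\mathbb E_j[\|Y(X_\omega,\mathcal R_\omega)\|^2;\,\omega<S]$. So the expected value of $\|Y\|^2$ at time $S_*$ is $U+J$.

*Step 1: the drift of $\|Y\|^2$.* At an admissible state, (12) gives
$$\mathcal L\|Y\|^2=\Gamma+2\|Y\|^2+2(y_k-1)\big(\|Y\|^2-\sigma_k^2Y_k\big).$$
Here $\|Y\|^2\ge v_k-2\langle\varphi,H_k\rangle$ and $\sigma_k^2Y_k\le g_k$. At the initial state, $\|\varphi\|\le\sqrt\lambda$ gives $\|Y\|^2\ge v_j-2\sqrt{\lambda v_j}$. Dynkin's formula up to $S_*$ therefore yields
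$$v_j-2\sqrt{\lambda v_j}+\mathcal E+J+2\Pi\le U+4\,\mathcal C. \tag{13}$$

*Step 2: the contribution of each visited agent.* Fix $l$ and put $b=(p_l-Y_l)_+$. The derivative of $u\mapsto(p_l-u)_+^2$ is $2$-Lipschitz, so
$$\mathcal Lb^2\le\Gamma_l-2b\,\mathcal LY_l .$$
When the walk is at $l$, we have $b=0$. At all other admissible states, $\mathcal LY_l\ge0$ by (12). Hence $\mathcal Lb^2\le\Gamma_l$ at every admissible state. Dynkin's formula from the first visit to $l$ gives
$$\mathbb E_j\big[b^2(X_{S_*},\mathcal R_{S_*});\ l\in\mathcal A\big]\le\mathbb E_j\int_0^{S_*}\Gamma_l\,dt .$$
Use $p_l^2\le2b^2+2Y_l^2$ at time $S_*$, multiply by $\sigma_l^2$, and sum over $l$. We obtain
$$\tfrac12\sum_lq_l\sigma_l^2p_l^2\le\mathcal E+U+J. \tag{14}$$

*Step 3: the cost of the subtraction.* The rates $y_k-1$ in $\mathcal C$ can be arbitrarily large. We claim that nevertheless, for all $k$ and $l$,
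$$(y_k-1)\,\mathbb E_j\int_0^{S_*}\mathbf 1\{X_t=k\}\,\varphi_l(k,\mathcal R_t)\,dt\le q_kp_k\psi_{kl}. \tag{15}$$

A *visit* begins at time zero or at a step, and lasts until the next step. A step along a self-loop begins a new visit. Let $\chi_l(A)$ be the probability, starting from $k$, that no further visit to $k$ begins before $\omega$, that $X_\omega=l$, and that $A\cup\mathcal R_\omega$ is admissible. This is nonincreasing in $A$.

Let $\nu$ be the expected number of visits to $k$ begun before the first ring, starting from $k$. In each of them, the first event is a mark with probability $(y_k-1)/(T+y_k)$. Thus $p_k=\nu(y_k-1)/(T+y_k)$.

Decompose the event defining $\varphi_l(k,A)$ according to the last visit to $k$ begun before $\omega$. This visit begins before the first ring and has no mark before $\omega$. The length of a visit, cut off at $\omega$, is exponential with rate $T+1$. It is independent of how the visit ends and of what follows. Therefore
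$$\varphi_l(k,A)\le\nu\,\frac{T+1}{T+y_k}\,\chi_l(A),\qquad\text{so}\qquad(y_k-1)\varphi_l(k,A)\le(T+1)\,p_k\,\chi_l(A).$$

Each visit to $k$ begun before $S_*$ contributes mean time $1/(T+1)$ to the integral in (15). So the left side of (15) is at most $p_k\,\mathbb E_j\sum_t\chi_l(\mathcal R_t)$, where $t$ runs over the starting times of these visits. Decomposing again by the last visit, and then using the Markov property at the first visit, we get
$$\mathbb E_j\sum_t\chi_l(\mathcal R_t)=\mathbb P_j(k\in\mathcal A,\ \omega<S,\ X_\omega=l)\le q_k\psi_{kl}.$$
This proves (15). By Cauchy–Schwarz,
$$\mathcal C\le\sum_kq_kp_k\langle\psi_k,H_k\rangle\le\sum_kq_kp_k\sqrt{\lambda v_k}.$$
Adding (13) and (14) and inserting this bound gives (11). ∎

**Proof of Proposition 2(i).** Let $V=\bar v_j=\max_i\bar v_i$. If the claim fails, then $\varepsilon\le V/20$, and $\lambda=V/800$ exceeds $\Lambda_T$. Take $\mathcal U=\{k:\bar v_k>V/4\}$. For $k\in\mathcal U$, condition (10) gives
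$$\sigma_k^2\ge\bar g_k\ge\bar v_k-\varepsilon\ge V/5\ge2\lambda .$$
In particular $\{j\}$ is admissible, and Lemma 2 applies to every realization of the profile. Put $Q=\sum_kq_k\sigma_k^{-2}=\mathbb E_j\,\mathcal I(\mathcal A)$.

With $a=V/10$, completing two squares gives
$$\tfrac12\sigma_k^2p_k^2-4p_k\sqrt{\lambda v_k}\ \ge\ ap_k-\sigma_k^{-2}(a^2+16\lambda v_k).$$
Moreover, $H_{kk}-p_k\le\mathbb P_k(X_\omega=k)$. The Markov property then gives $q_k(H_{kk}-p_k)\le\mathbb P_j(X_\omega=k)$, and so
$$\sum_kq_kp_k\ge\sum_kq_k\sigma_k^{-2}g_k-1 .$$

Insert these bounds in (11) and average over the profile. Since $\mathbb E_jS_*\le1$, condition (10) gives $\overline\Pi\ge-\varepsilon$. Using Jensen's inequality for $\sqrt{v_j}$, we obtain
$$V-2\sqrt{\lambda V}-a-2\varepsilon+\sum_kq_k\sigma_k^{-2}\big(a\bar g_k-a^2-16\lambda\bar v_k\big)\le2\overline U. \tag{16}$$
The first four terms add up to at least $7V/10$. If $q_k>0$, then $k\in\mathcal U$, and
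$$a\bar g_k-a^2-16\lambda\bar v_k\ge(a-16\lambda)\frac V4-a\varepsilon-a^2\ge\frac{V^2}{200}.$$

It remains to bound $\overline U$. If $S<\omega$ and $X_S\in\mathcal U$, then $\mathcal I(\mathcal A)>1/\lambda-\sigma_{X_S}^{-2}\ge1/(2\lambda)$. By Markov's inequality, this has probability at most $2\lambda Q$. Hence $\overline U\le V/4+2\lambda VQ$, and (16) becomes
$$\frac{7V}{10}+\frac{QV^2}{200}\le\frac V2+\frac{QV^2}{200}.$$
This is a contradiction. ∎

**Proof of Proposition 2(ii).** Since $v_i\le1$, we may assume $\varepsilon\le1$. By (4),
$$T\sum_mP_{km}(v_m-v_k)=T\sum_mP_{km}\|H_m-H_k\|^2+2y_k(v_k-g_k).$$
Multiplying by $\pi_k$ and summing gives
$$T\sum_{k,m}\pi_kP_{km}\|H_m-H_k\|^2=2\sum_k\pi_ky_k(g_k-v_k). \tag{17}$$
By (10) and $g_k\le1$, the right side has mean at most $2(1+\varepsilon)\le4$. Cauchy–Schwarz along a simple path now shows that $\overline{\|H_i-H_k\|^2}\le D^2$ for all $i,k$, where $D=2\sqrt{n/(wT)}$.

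All rows of $H$ have norm at most one. Therefore
$$\bar v_i\le\bar v_k+2D\le\bar g_k+\varepsilon+2D\le\sigma_k^2\,\overline{H_{ik}}+\varepsilon+3D .$$
Multiplying by $\mu_k^*$ and summing over $k$ proves the claim. ∎

### 4.3 Equilibria and the planner

In the next two proofs, $S$ is the first time at which $\mathcal I(\mathcal R_t)>1/\lambda$, and $\tau_k$ is the time of the first visit to $k$. Thus
$$\sum_k\sigma_k^{-2}\,\mathbb P_i(\tau_k<S)\le1/\lambda. \tag{18}$$

**Proof of Theorem 1.** Existence follows from Lemma 1. The upper bound is Proposition 2(i) with $\varepsilon=0$.

For the lower bound, let $z\in\mathcal N_T$, $V=V(z)$ and $\lambda=3V$. By (9), $z_kH_{kk}\le V\sigma_k^{-2}$. So the time $t_1$ of the first mark satisfies
$$\mathbb P_i(t_1<\min\{S,\omega\})\le\sum_k\mathbb P_i(\tau_k<S)\,z_kH_{kk}\le\tfrac13 .$$
Split the event in (5) according to whether a mark precedes $\omega$. This gives
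$$\psi_i^\lambda\le H_i+\mathbb E_i\big[\psi^\lambda_{X_{t_1}};\ t_1<\min\{S,\omega\}\big].$$
Hence $M=\max_i\|\psi_i^\lambda\|$ satisfies $M\le\sqrt V+M/3$. Thus $M^2\le9V/4\le\lambda$, and $\Lambda_T\le3V$. ∎

**Proof of Theorem 2.** Let $z<\mathbf 1$ be arbitrary, and put $V=V(z)\le1$ and $\lambda=6V^{2/3}$. Among time zero and the mark times, let each one that precedes $\min\{S,\omega\}$ start a *stage*, which ends at the next ring. The number $L$ of stages has finite mean.

A stage that starts at $k$ has an endpoint with law $H_k$. If $\omega<S$, then $X_\omega$ is the endpoint of a stage. Hence $\|\psi_i^\lambda\|\le\sqrt V\,\mathbb E_iL$.

Call a stage *fresh* if it ends at an agent first visited during that stage. Suppose a stage starts at $k$, and let $A$ be the set visited so far. The stage ends in $A$ with probability
$$\sum_{l\in A}H_{kl}\le\sqrt{V\,\mathcal I(A)}\le\sqrt{V/\lambda}\le\tfrac12 .$$
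So $\mathbb E_iL$ is at most twice the expected number of fresh stages.

At most one stage ends at or after $S$. Every other fresh stage ends at an agent $k$ such that $\tau_k<\min\{S,\omega\}$ and the first ring after $\tau_k$ occurs at $k$. These agents are distinct. Since $H_{kk}\le\sqrt V/\sigma_k\le\sqrt V\sigma_k^{-2}$, inequality (18) gives
$$\mathbb E_iL\le2\Big(1+\sum_k\mathbb P_i(\tau_k<S)H_{kk}\Big)\le2\Big(1+\frac{\sqrt V}\lambda\Big).$$
Therefore $\|\psi_i^\lambda\|\le2\sqrt V+2V/\lambda\le\frac73V^{1/3}\le\sqrt\lambda$.

This proves $\Lambda_T\le6V(z)^{2/3}$ for $z<\mathbf 1$, and continuity extends it to all profiles. The bound on equilibria follows from Theorem 1. Sharpness was shown in Section 3.1. ∎

**Proof of Proposition 1.** By Proposition 2(ii) and (1), every row of $H$ tends to $\mu^*$. Let $\mu$ be the probability vector proportional to $(\pi_ky_k)_k$. Multiplying (4) by $\pi_k$ and summing gives $\mu H=\mu$, so $\mu\to\mu^*$. This determines the limits of all ratios $y_i/y_k$.

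It remains to show that $\min_ky_k=1$ at every equilibrium. Otherwise (9) gives $g_k=v_k$ for all $k$. By (17), all rows of $H$ are then equal, and (4) gives $H=I$. These two statements are incompatible for $n\ge2$. ∎

### 4.4 Equal-neighbor networks

We use two standard facts on simple random walk in a connected undirected graph (Aldous and Fill, 2002).

- The walk from $l$ reaches $k$ before returning to $l$ with probability $1/(d_lR_{lk})$. Here $d_l$ is the degree, and the effective resistance $R_{lk}$ is at most the graph distance.
- Crossing a bridge from one of its endpoints takes $2m+1$ steps on average in a simple graph, where $m$ is the number of edges on the starting side.

**Proof of Corollary 1.** For an integer $1\le K<n$, consider the expected number of visits to the starting agent before more than $K$ agents have been met. Let $G_K$ be its maximum over starting agents. Take $\lambda=1/K$. Since $\mathcal I(A)\ge|A|$, we have $\psi^\lambda_{il}\le G_K/T$. The rows of $\psi^\lambda$ sum to at most one, so
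$$KG_K\le T\quad\Longrightarrow\quad\Lambda_T\le1/K. \tag{19}$$

*Directed graphs.* At a visit to the starting agent, take a shortest path out of the set visited so far. It has at most $K$ steps. At a node of out-degree at most $2K$, the walk follows the path with probability at least $1/(2K)$. At any other node, it leaves the set at once with probability at least $1/2$. So a new agent is met before the next return with probability at least $(2K)^{-K}$. Hence $G_K\le K(2K)^K$, and (19) gives the first bound.

*Undirected graphs.* Let $K\le n/2$ and start at $l$. If $d_l\ge2K$, each step from $l$ meets a new agent with probability at least $1/2$. There are then at most $2K$ visits on average.

If $d_l<2K$, consider the $2K$ agents nearest to $l$. An excursion from $l$ meets each of them with probability at least $1/(4K^2)$. By Markov's inequality, $8K^2$ excursions miss $K$ or more of them with probability at most $2e^{-2}<1/2$. Thus $G_K\le16K^2$, and (19) gives the second bound.

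*Optimality.* Take unit variances. Suppose that, from some starting agent, leaving a proper subset $A$ takes at least $T$ steps on average. Choose $i\in A$ maximizing the mean exit time $h\ge1$ of the continuous-time walk. Let $p$ be the probability that $\omega$ precedes the exit. The minimum of the two times has mean $p$, so the Markov property gives $h\le p+ph$. Hence $p\ge1/2$.

For every profile, the first ring therefore occurs in $A$ with probability at least $1/2$. By Cauchy–Schwarz, $V_T^*\ge1/(4|A|)$.

For an undirected example, attach a path to a clique of size $K$. Let $A$ consist of the clique and the first $K-1$ nodes of the path. Leaving $A$ from the clique takes at least $K^2(K-1)$ steps on average.

For a directed example, link each node $k$ to $1,\dots,k-1$ and, if $k<n$, to $k+1$. The mean number of steps $h_k$ from $k$ to $k+1$ satisfies $h_k\ge\frac{k-1}k(h_{k-1}+h_k)$. So leaving $\{1,\dots,K\}$ takes at least $(K-1)!$ steps on average.

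In each case, take the least $K$ for which this lower bound reaches $T$. This gives the required term in $T$ when $n\ge2K$. The bound $V_T^*\ge1/n$ supplies the other term and covers $n<2K$. ∎

## 5. Local self-confidence adaptation dynamics

Conditionally on the past, the signal in (7) has mean
$$\mathbb E[\gamma_i^s\mid\text{past}]=v_i(z^s)-g_i(z^s). \tag{20}$$
By the proof of Lemma 1, this is a positive multiple of $-\partial v_i/\partial z_i$. Each agent thus follows a noisy, rescaled gradient of her own cost. We show that the resulting sequence of profiles is balanced, whether or not it converges.

**Proof of Theorem 3.** Fix an agent and drop her index. Both factors of $\gamma^s$ are at most $2$ in absolute value, so $|\gamma^s|\le4$ and $|\eta\gamma^s|\le1/2$. By (4),
$$y_i\big(x_i(0)-\hat x_i\big)=T\big(\hat x_i-(P\hat x)_i\big).$$
Hence $|y^s\gamma^s|\le4T$, and $y^{N+1}/y^1\le1+4\eta NT$.

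The effect of the maximum in (7) is measured by
$$\rho^s=\log y^{s+1}-\log\big(y^s(1+\eta\gamma^s)\big)\ge0 .$$
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, summation gives
$$0\le\sum_s\rho^s\le\log(1+4\eta NT)+16\eta^2N-\eta\sum_s\gamma^s. \tag{21}$$
Therefore $\frac1N\sum_s\gamma^s\le\varepsilon$.

Next, $1-u\le-\log u$ for $u>0$ implies $y^{s+1}-y^s\le\eta y^s\gamma^s+\rho^s$. Summing and using (21), we get
$$-y^1\le\eta\sum_s(y^s-1)\gamma^s+\log(1+4\eta NT)+16\eta^2N .$$
Therefore $\frac1N\sum_s(y^s-1)\gamma^s\ge-\varepsilon$.

Both bounds hold along every sample path. Taking expectations and using (20), we find that the profile at a uniformly chosen issue is $\varepsilon$-balanced. Proposition 2 completes the proof. ∎

**Remark 2.** The rule also approaches the optimum for the original cost of Como et al. (2022). For $z<\mathbf 1$ that cost is $\|\mu\|^2$, where $\mu$ is the probability vector proportional to $(\pi_ky_k)_k$. Since $\mu=\mu H$ and $v_i\ge V_{\min}$, convexity gives
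$$\|\mu\|^2-V_{\min}\le\sum_i(v_i-V_{\min}).$$
By Theorem 3(ii), its expected excess over $V_{\min}$, averaged over issues, is at most $n(\varepsilon+c_P/\sqrt T)$.

## 6. Future work

Theorem 3 bounds average errors. We do not know whether the profiles converge under decreasing step sizes, or whether the equilibrium is unique. The constants in our bounds have not been optimized.

It would also be useful to dispense with the review in (7), and to study the game in which agents minimize the variance of their opinion at a fixed deadline. Finally, the star shows that the exponent $2/3$ reflects an externality. It is open how much additional communication the agents need in order to come within a constant factor of the planner.
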